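# A Sharp Angle Condition for Viscosity Iteration with a Mismatched Adjoint for Split Inclusion and Fixed Point Problems Constrained in the Image Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the viscosity algorithm of Wang, Zhao and Zhao for a split variational inclusion problem and a split fixed point problem when the adjoint $A^*$ is replaced by a fixed bounded linear operator $V$. Let $\kappa$ be the infimum of the cosines of the angles between $Vy$ and $A^*y$, and let $\alpha$ be the contraction constant of the viscosity mapping. Suppose that a common solution exists and that all constraints act on $Ax$. For subdifferentials and proximal mappings, we prove strong convergence to an exact solution when $\alpha<\kappa$, provided the step sizes are small and the viscosity parameters vary slowly. When $\alpha>\kappa$, convergence can fail for a single hyperplane constraint, whatever the step size. For general maximal monotone and averaged mappings, self-adjointness of $AV$ is the exact additional requirement. If arbitrary constraints on $x$ are also allowed, only positive multiples of $A^*$ work. An example shows that slow variation cannot be replaced by the usual conditions on the viscosity parameters.

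## Keywords

Split Variational Inclusion Problem, Split Fixed Point Problem, Mismatched Adjoint, Viscosity Approximation, Strong Convergence

## 1. Introduction

In what follows, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a nonzero bounded linear operator, and $L=\|A\|^2$. The mapping $f:H_1\to H_1$ is an $\alpha$-contraction, that is, it is Lipschitz with constant $\alpha\in(0,1)$. For a maximal monotone operator $B$ and $\lambda>0$, write $J_\lambda^B=(I+\lambda B)^{-1}$. By a subdifferential we mean that of a proper lower semicontinuous convex function. Resolvents of subdifferentials are called proximal mappings, and they include all metric projections.

Let $B_1,B_2$ be maximal monotone and let $S,U$ be averaged, on $H_1,H_2$ respectively. The split variational inclusion problem [2] [3] and the split fixed point problem [4] have the solution sets
$$\Gamma=\{x:0\in B_1(x),\ 0\in B_2(Ax)\},\qquad F=\{x:Sx=x,\ UAx=Ax\}.$$
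Put $\Omega=\Gamma\cap F$. Extending a method of Kazmi and Rizvi [5], Wang, Zhao and Zhao [1] considered the case $V=A^*$ of the algorithm
$$\begin{cases}u_n=J_\lambda^{B_1}\big(x_n-\gamma V(I-J_\lambda^{B_2})Ax_n\big),\\ y_n=S\big(u_n-\tau V(I-U)Au_n\big),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)y_n,\end{cases}\tag{1.1}$$
where $\lambda,\gamma,\tau>0$ and $\alpha_n\in(0,1)$. They proved strong convergence to a point of $\Omega$ when $\Omega\neq\varnothing$, $\gamma,\tau<1/L$, and
$$\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad \sum|\alpha_{n+1}-\alpha_n|<\infty.\tag{1.2}$$

In tomography, a main source of split problems, the implemented back-projector $V:H_2\to H_1$ often differs from $A^*$ [6]. For linear equations, convergence is then governed by the spectrum of $VA$ [7] [8]. Mismatched proximal gradient and primal-dual methods were treated in [9] and [10], under cocoercivity of the perturbed operator or strong convexity. Pesquet and Roldán [11] allow weaker monotonicity assumptions on the perturbed inclusion. The limits in these nonlinear results solve a perturbed problem.

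We ask: **for which bounded linear operators $V$ does (1.1) still solve every consistent problem exactly?** The answer involves the number
$$\kappa=\inf_{A^*y\ne0}\frac{\langle Vy,A^*y\rangle}{\|Vy\|\,\|A^*y\|},\tag{1.3}$$
where the quotient is read as $0$ if $Vy=0$. There are three cases.

1) Let $B_1=0$ and $S=I$, let $B_2$ be a subdifferential, and let $U$ be proximal. For small steps and slowly varying $\alpha_n\to0$, the condition $\alpha<\kappa$ is sufficient. The condition $\alpha\le\kappa$ is necessary, and so is $\alpha<\kappa$ when $A$ has finite rank.

2) Let $B_1=0$ and $S=I$, with $B_2$ and $U$ arbitrary. If $AV$ is self-adjoint, the same threshold holds, for $\gamma,\tau<1/\|AV\|$. Otherwise convergence can fail even with $f=0$.

3) If $B_1$ and $S$ are arbitrary too, then $V$ must be a positive multiple of $A^*$.

The first case is the main one. It needs no strong convexity, error bound or monotonicity of the perturbed operator, and the mismatch does not tend to zero. The usual proofs are unavailable: Example 3.1 shows that under (1.2) alone the iterates can be unbounded, however small the mismatch is.

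Our energy estimates borrow the multiplier idea of Popov and of Zames and Falb [12], which was applied to optimization methods in [13]. The second case uses a change of inner product and an argument of hybrid steepest descent type [14].

## 2. Preliminaries

Weak convergence is written $\rightharpoonup$. The normal cone of a convex set $\Omega$ at $z\in\Omega$ is $N_\Omega(z)=\{\nu:\langle\nu,x-z\rangle\le0\ \text{for all }x\in\Omega\}$. The following facts are standard; see [15].

**Proposition 2.1.** (i) If $J$ is proximal, then $I-J$ is the $1$-Lipschitz gradient of a convex function.

(ii) If $g$ is convex and $\nabla g$ is $\ell$-Lipschitz, then
$$g(x+d)\le g(x)+\langle\nabla g(x),d\rangle+\tfrac\ell2\|d\|^2,\qquad \|\nabla g(x)-\nabla g(x')\|^2\le\ell\langle\nabla g(x)-\nabla g(x'),x-x'\rangle .$$

(iii) Compositions of averaged mappings are averaged. A mapping $T$ is averaged exactly when $I-T$ is inverse strongly monotone with a constant greater than $1/2$.

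(iv) If $T$ is nonexpansive, $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, then $Tx=x$.

(v) A variational inequality with a Lipschitz, strongly monotone operator over a nonempty closed convex set has exactly one solution.

**Lemma 2.1.** [16] Suppose $a_n\ge0$, $b_n\in(0,1)$, $\sum b_n=\infty$ and $a_{n+1}\le(1-b_n)a_n+o(b_n)$. Then $a_n\to0$.

**Lemma 2.2.** (Krein [17]) A bounded symmetric operator from a closed subspace of a Hilbert space into that space has a self-adjoint extension with the same norm.

The next lemma is a version of Gustafson's min-max theorem [18] for a pair of operators.

**Lemma 2.3.** Suppose $\kappa>0$ and put $\delta=\sqrt{1-\kappa^2}$. There are $t>0$ and a bounded linear operator $M$ on $H_1$ such that
$$tV=MA^*,\qquad\|M-I\|\le\delta.\tag{2.1}$$
If $AV$ is self-adjoint, $M$ can be chosen self-adjoint.

**Proof.** First, $\ker A^*\subset\ker V$. Indeed, if $A^*y_0=0$, $Vy_0\ne0$ and $A^*y\neq0$, then the quotient in (1.3) at $y+sy_0$ has opposite limits as $s\to\pm\infty$. This contradicts $\kappa>0$.

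Consider the quadratic forms
$$Q_t(y)=\|tVy-A^*y\|^2-\delta^2\|A^*y\|^2=t^2\|Vy\|^2-2t\langle Vy,A^*y\rangle+\kappa^2\|A^*y\|^2 .$$
If $A^*y\ne0$, the set $I_y=\{t:Q_t(y)\le0\}$ is a nonempty compact interval in $(0,\infty)$, with midpoint $\langle Vy,A^*y\rangle/\|Vy\|^2$.

Suppose some $t$ lies strictly between $I_y$ and $I_{y'}$. After changing the sign of $y'$ if necessary, the bilinear form of $Q_t$ is nonnegative at $(y,y')$. Then $Q_t>0$ on the segment $[y,y']$, so $A^*$ does not vanish there. By continuity, $t$ is the midpoint of $I_{y''}$ for some $y''$ in the segment. This contradicts $Q_t(y'')>0$.

Thus the intervals meet pairwise, and so they have a common point $t$. The formula $E(A^*y)=tVy-A^*y$ defines an operator of norm at most $\delta$ on $(\ker A)^\perp$. Extend it by zero on $\ker A$ and put $M=I+E$. If $AV$ is self-adjoint, then $E$ is symmetric, and we extend it by Lemma 2.2 instead. ∎

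In particular, $\kappa=1$ exactly when $V$ is a positive multiple of $A^*$. When $\alpha<\kappa$, we put $q=\alpha^2/\kappa^2<1$. Since $\kappa^2+\delta^2=1$, the Cauchy–Schwarz inequality gives
$$(\alpha a+\delta b)^2\le qa^2+b^2\qquad(a,b\ge0).\tag{2.2}$$

**Lemma 2.4.** Let $\alpha<\kappa$, $B_1=0$, $S=I$ and $\Omega\ne\varnothing$. Then $\Phi=M^{-1}(I-f)$ is strongly monotone with constant $\mu=(1-q)/2$, and exactly one $z\in\Omega$ satisfies
$$\nu:=M^{-1}(f(z)-z)\in N_\Omega(z).\tag{2.3}$$

**Proof.** Let $d=x-x'$ and $p=\Phi x-\Phi x'$. Then $d-p=f(x)-f(x')+(M-I)p$. By (2.2), $\|d-p\|^2\le q\|d\|^2+\|p\|^2$, which says that $\langle p,d\rangle\ge\mu\|d\|^2$. Since $\Omega$ is closed and convex, Proposition 2.1(v) applies. ∎

Here $\Omega+\ker A=\Omega$, so $N_\Omega(z)\subset(\ker A)^\perp$. Hence $z$ does not depend on the choice of $t$ and $M$.

**Lemma 2.5.** Let $z\in\Omega$, $\nu\in N_\Omega(z)$ and $\varepsilon>0$. Let $g\ge0$ be a function with $g(z)=0$, such that $x_k\rightharpoonup x$ and $g(x_k)\to0$ imply $x\in\Omega$. Then
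$$\lim_{b\to\infty}\ \sup_x\big\{\langle\nu,x-z\rangle-\varepsilon\|x-z\|^2-b\,g(x)\big\}=0 .$$

**Proof.** The supremum is nonnegative. Suppose the expression is at least $\eta>0$ at $(x_k,b_k)$, where $b_k\to\infty$. Then $\{x_k\}$ is bounded and $g(x_k)\to0$. A weak cluster point $x$ belongs to $\Omega$ and satisfies $\langle\nu,x-z\rangle\ge\eta$, a contradiction. ∎

Two consecutive mismatched gradient steps need not amount to one such step. The last lemma controls the difference. For sequences indexed by $\mathbb Z$, write $(\Delta X)_j=X_{j+1}-X_j$, and let $\langle\cdot,\cdot\rangle_2$ and $\|\cdot\|_2$ denote the $\ell^2$ inner product and norm.

**Lemma 2.6.** Let $g_1,g_2$ be convex with $\ell$-Lipschitz gradients, where $0<\ell\le1/4$, and let $\|M-I\|\le1$. Put
$$a(x)=\nabla g_1(x),\qquad b(x)=\nabla g_2(x-Ma(x)),\qquad R=a+b.$$

(i) The mapping $R$ is firmly nonexpansive, and
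$$\|a(x)-a(x')\|^2+\|b(x)-b(x')\|^2\le2\ell\langle Rx-Rx',x-x'\rangle.\tag{2.4}$$

(ii) Let $w\in H_1$, let $\|e_j\|\le D$ for all $j\in\mathbb Z$, and let $\chi_j\ge0$ be finitely supported. Put $P_j=R(w+e_j)-Rw$, $X_j=\chi_je_j$, $Y_j=\chi_jP_j$ and $r=D\|\Delta\chi\|_2$. Then
$$-\langle Y,\Delta X\rangle_2\le4\ell\big(\|Y\|_2+\|\Delta X\|_2+r\big)^2+5r\|Y\|_2.\tag{2.5}$$

**Proof.** (i) Let $\bar x,\bar a,\bar b$ be the differences of the values at $x$ and $x'$. By Proposition 2.1(ii) and $\|M\|\le2$,
$$\langle\bar a+\bar b,\bar x\rangle=\langle\bar a,\bar x\rangle+\langle\bar b,\bar x-M\bar a\rangle+\langle\bar b,M\bar a\rangle\ge(\ell^{-1}-1)(\|\bar a\|^2+\|\bar b\|^2).$$
Both assertions follow.

(ii) Translate $g_1$ by $w$ and $g_2$ by $w-Ma(w)$, and subtract their tangent affine functions. We may then assume that $w=0$, $g_i(0)=0$ and $\nabla g_i(0)=0$. Write $a_j=a(e_j)$, $b_j=b(e_j)$, $d_j=e_{j+1}-e_j$, and
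$$G_j=g_1(e_j)+g_2(e_j-Ma_j)-\tfrac12\langle Ma_j,a_j\rangle .$$
By convexity, the sum of the first two terms lies between $0$ and $\langle P_j,e_j\rangle-\langle b_j,Ma_j\rangle$. Hence (2.4) gives $|G_j|\le2\langle P_j,e_j\rangle\le2D\|P_j\|$.

Put $W=(M-M^*)/2$, so that $\|W\|\le1$. Use Proposition 2.1(ii), $\|a_{j+1}-a_j\|\le\ell\|d_j\|$, $M+M^*\ge0$ and $b_j=P_j-a_j$ to obtain
$$G_{j+1}-G_j\le\langle P_j,d_j\rangle+\langle a_j,Wa_{j+1}\rangle+3\ell\|d_j\|(\|P_j\|+\|d_j\|).$$
Multiply by $\chi_j\chi_{j+1}$ and sum. The left side becomes $\sum_j\chi_j(\chi_{j-1}-\chi_{j+1})G_j\ge-4r\|Y\|_2$. On the right side use
$$(\Delta X)_j=\chi_{j+1}d_j+(\Delta\chi)_je_j=\chi_jd_j+(\Delta\chi)_je_{j+1}.\tag{2.6}$$
With $Z_j=\chi_ja_j$, the result is
$$-\langle Y,\Delta X\rangle_2\le5r\|Y\|_2+3\ell(\|Y\|_2+\|\Delta X\|_2+r)^2+\sum_j\langle Z_j,WZ_{j+1}\rangle.\tag{2.7}$$

To estimate the last sum, let $\Lambda$ be the Fourier multiplier with symbol $|e^{i\omega}-1|$. Then $\|\Lambda y\|_2=\|\Delta y\|_2$, and the Fourier series of $|\sin(\omega/2)|$ gives
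$$(\Lambda y)_j=\sum_{i\ne j}k_{i-j}(y_j-y_i),\qquad k_m=\frac4{\pi(4m^2-1)}>0\quad(m\neq0).$$
Since $W$ is skew and $|\sin\omega|\le|e^{i\omega}-1|$, Plancherel's theorem yields
$$\sum_j\langle Z_j,WZ_{j+1}\rangle=\tfrac12\sum_j\langle Z_j,W(Z_{j+1}-Z_{j-1})\rangle\le\langle Z,\Lambda Z\rangle_2 .$$
For any two sequences $y,y'$, expansion gives
$$\langle\chi y,\Lambda(\chi y')\rangle_2=\tfrac12\sum_{i\ne j}k_{i-j}\chi_i\chi_j\langle y_i-y_j,y'_i-y'_j\rangle+\sum_j\chi_j(\Lambda\chi)_j\langle y_j,y'_j\rangle .$$
Apply this to $(a,a)$ and to $(P,e)$, and compare the double sums by (2.4). Since $0\le2\ell\langle P_j,e_j\rangle-\|a_j\|^2\le2\ell D\|P_j\|$, we get
$$\langle Z,\Lambda Z\rangle_2\le2\ell\langle Y,\Lambda X\rangle_2+2\ell r\|Y\|_2\le2\ell\|Y\|_2(\|\Delta X\|_2+r).$$
Substitution in (2.7) proves (2.5). ∎

## 3. Main Results

We prove two convergence theorems and then show that their hypotheses on $V$ are sharp. The objects $t,M,\delta,q,\mu,\Phi,z,\nu$ are those of Section 2, and $\beta_n=\alpha_n^{-1}-1$.

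**Theorem 3.1.** Let $B_1=0$ and $S=I$. Let $B_2$ be a subdifferential and $U$ a proximal mapping. Assume that $\Omega\ne\varnothing$, $\alpha<\kappa$ and $\alpha_n\to0$. There is $\ell_0>0$, depending only on $\alpha$ and $\kappa$, such that the sequences $\{x_n\},\{u_n\},\{y_n\}$ of (1.1) converge strongly to the point $z\in\Omega$ in (2.3), for every $x_0$, in each of the following cases:

(a) $U=I$, $\gamma<t/L$ and $\limsup_n(\alpha_{n+1}^{-1}-\alpha_n^{-1})\le1$;

(b) $\gamma,\tau\le\ell_0t/L$ and $\alpha_{n+1}^{-1}-\alpha_n^{-1}\to0$.

For example, $\alpha_n=(n+2)^{-p}$ is allowed in (a) for $0<p\le1$ and in (b) for $0<p<1$.

**Proof.** Replacing $(V,\gamma,\tau)$ by $(tV,\gamma/t,\tau/t)$ does not change (1.1), so assume $t=1$. By Proposition 2.1(i) there are convex functions with
$$\nabla g_1=\gamma A^*(I-J_\lambda^{B_2})A,\qquad\nabla g_2=\tau A^*(I-U)A .$$
Because $\Omega\ne\varnothing$, their sets of minimizers are $\Gamma$ and $F$. Normalize both minima to zero. Then
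$$u_n=x_n-M\nabla g_1(x_n),\qquad y_n=u_n-M\nabla g_2(u_n).$$
By continuity, it suffices to prove $x_n\to z$. Steps 1 and 2 treat (a), and Steps 3 to 5 treat (b).

**Step 1.** We derive an energy inequality. Put $\ell=\gamma L<1$, $g=g_1$, and
$$e_n=x_n-z,\quad d_n=x_{n+1}-x_n,\quad p_n=(1-\alpha_n)\nabla g(x_n)-\alpha_n\nu,\quad h_n=\|e_n\|^2-2\langle\nu,e_n\rangle .$$
From (1.1) and (2.3),
$$d_n+\alpha_ne_n+p_n=\alpha_n(f(x_n)-f(z))-(M-I)p_n .$$
The triangle inequality and (2.2) give, respectively,
$$(1-\delta)\|p_n\|\le\|d_n\|+2\alpha_n\|e_n\|,\tag{3.1}$$
$$\|d_n+\alpha_ne_n\|^2+2\langle p_n,d_n+\alpha_ne_n\rangle\le q\alpha_n^2\|e_n\|^2.\tag{3.2}$$
In (3.2), use Proposition 2.1(ii) and $2\langle d_n,e_n\rangle=\|e_{n+1}\|^2-\|e_n\|^2-\|d_n\|^2$. With $\Theta_n=2\beta_n(g(x_{n+1})-g(x_n))+h_{n+1}-h_n$, we obtain
$$\alpha_n\Theta_n+2\alpha_n\langle p_n,e_n\rangle+(1-\ell-\alpha_n)\|d_n\|^2+(1-q)\alpha_n^2\|e_n\|^2\le0 .$$
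By (3.1), there is $\varepsilon\in(0,1)$ such that, for large $n$, the sum of the last two terms is at least $6\varepsilon\alpha_n\langle p_n,e_n\rangle+2\varepsilon\alpha_n^2\|e_n\|^2$. Hence
$$\Theta_n\le-2(1+3\varepsilon)\langle p_n,e_n\rangle-2\varepsilon\alpha_n\|e_n\|^2.\tag{3.3}$$

**Step 2.** We prove convergence in case (a). Convexity gives $\langle p_n,e_n\rangle\ge(1-\alpha_n)g(x_n)-\alpha_n\langle\nu,e_n\rangle$. Put $\Psi_n=2\beta_{n-1}g(x_n)+h_n$. Then (3.3) yields
$$\Psi_{n+1}-(1-\varepsilon\alpha_n)\Psi_n\le2c_ng(x_n)+\alpha_n\big[2(1+2\varepsilon)\langle\nu,e_n\rangle-\varepsilon\|e_n\|^2\big],$$
where
$$c_n=(1-\varepsilon\alpha_n)(\beta_n-\beta_{n-1})-(1+2\varepsilon)(1-\alpha_n).$$
By hypothesis, $c_n\le-\varepsilon$ for large $n$. Lemma 2.5 with $b=2\varepsilon/\alpha_n$ therefore gives
$$\Psi_{n+1}\le(1-\varepsilon\alpha_n)\Psi_n+o(\alpha_n).$$
Since $\alpha_n^{-1}=O(n)$, we have $\sum\alpha_n=\infty$, and Lemma 2.1 shows that $\max\{\Psi_n,0\}\to0$. Lemma 2.5 also gives $\Psi_n\ge\frac12\|e_n\|^2-o(1)$. Thus $e_n\to0$.

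**Step 3.** We construct comparison points for (b). Let $\ell=L\max\{\gamma,\tau\}\le1/4$, and let $R$ be as in Lemma 2.6. Then $y_n=x_n-MRx_n$. The mapping $R$ vanishes on $\Omega$, and (2.4) shows that it has no other zeros.

For each $N$, Proposition 2.1(v) gives a unique $z_N$ with $\beta_NRz_N+\Phi z_N=0$. Taking the inner product with $z_N-z$, we find
$$\tfrac\mu2\|z_N-z\|^2\le\langle\nu,z_N-z\rangle-\tfrac\mu2\|z_N-z\|^2-\beta_N\|Rz_N\|^2 .$$
By Proposition 2.1(iv), Lemma 2.5 applies to $\|R(\cdot)\|^2$. Hence $z_N\to z$.

**Step 4.** We localize the iteration near a large index $N$. Let $K\ge1$ be a constant to be chosen in Step 5, and put $s=\alpha_N$ and $T=T_N=\lceil K/s\rceil$. The symbol $o(\cdot)$ refers to $N\to\infty$ with $K$ fixed. The hypothesis in (b) gives $T=o(N)$, and then $\alpha_j/s\to1$ uniformly for $N-T\le j\le N$.

Let $P(e)=R(z_N+e)-Rz_N$. For $N-T\le j\le N$, put $e_j=x_j-z_N$, and let $D$ be the largest of the norms $\|e_j\|$. Continue this sequence artificially by
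$$e_{j+1}=(1-s)e_j-P(e_j)\qquad(N\le j<N+T),$$
and put $e_j=0$ for all other $j$. Since $P$ is firmly nonexpansive and $P(0)=0$, the continuation does not increase the norm when $s\le1/2$. Thus $\|e_j\|\le D$ for all $j$. Write $P_j=P(e_j)$ and $d_j=e_{j+1}-e_j$.

For $N-T\le j<N$, the algorithm and the equation of $z_N$ give
$$d_j=-\alpha_j\big(e_j-f(x_j)+f(z_N)\big)-(1-\alpha_j)MP_j-\frac{\alpha_j-s}{1-s}\big(z_N-f(z_N)\big).$$
Consequently, uniformly in these $j$,
$$\|d_j+se_j+P_j\|\le\alpha s\|e_j\|+(\delta+4s)\|P_j\|+o(s)(D+1).$$
This also holds for $N\le j<N+T$, where the left side is zero.

Take $\chi_j=\max\{0,1-|j-N|/T\}$, $X_j=\chi_je_j$ and $Y_j=\chi_jP_j$. We have $\|\Delta\chi\|_2^2=2/T$ and $\|\chi\|_2^2\le T$. By (2.6),
$$\|\Delta X+sX+Y\|_2\le\alpha s\|X\|_2+(\delta+4s)\|Y\|_2+\rho,\tag{3.4}$$
where $\rho=D\sqrt{2/T}+\eta_N\sqrt s\,(D+1)$ and $0\le\eta_N\to0$.

**Step 5.** We prove convergence in case (b). Put
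$$\mathcal E=\|\Delta X\|_2+s\|X\|_2+\|Y\|_2+\rho .$$
The constants $C,C_1\ge1$ below depend only on $\alpha$ and $\kappa$. Square (3.4) and use (2.2), together with $2\langle\Delta X,X\rangle_2=-\|\Delta X\|_2^2$ and $\langle Y,X\rangle_2\ge0$. This gives
$$\|\Delta X\|_2^2+(1-q)s^2\|X\|_2^2\le-2\langle Y,\Delta X\rangle_2+C(s\mathcal E^2+\rho\mathcal E).$$
Lemma 2.6 gives $-\langle Y,\Delta X\rangle_2\le4\ell\mathcal E^2+5\rho\mathcal E$. Also, (3.4) implies
$$(1-\delta-4s)\|Y\|_2\le\|\Delta X\|_2+2s\|X\|_2+\rho .$$
For large $N$, these three estimates combine to
$$\mathcal E^2\le C_1\big((\ell+s)\mathcal E^2+\rho\mathcal E\big).$$
Choose $\ell_0=1/(4C_1)$ and $K=128C_1^2$. If $\ell\le\ell_0$ and $N$ is large, then $\mathcal E\le2C_1\rho$. Moreover,
$$\|e_N\|^2=\sum_{j<N}\big(\|X_{j+1}\|^2-\|X_j\|^2\big)\le2\|X\|_2\|\Delta X\|_2\le\mathcal E^2/s .$$
Therefore $\|e_N\|\le D/4+o(1)(D+1)$. Since $z_N\to z$, it follows that
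$$\|x_N-z\|\le\tfrac12\max_{N-T_N\le j\le N}\|x_j-z\|+o(1).\tag{3.5}$$
Applying (3.5) at the indices where $\|x_N-z\|$ reaches a new maximum shows that $\{x_n\}$ is bounded. As $N-T_N\to\infty$, we then get $\limsup\|x_N-z\|\le\frac12\limsup\|x_N-z\|$. Hence $x_N\to z$. ∎

**Theorem 3.2.** Let $B_1=0$ and $S=I$. Let $B_2$ be maximal monotone and $U$ averaged, with $\Omega\ne\varnothing$. Assume that $AV$ is self-adjoint, $\alpha<\kappa$, $\gamma,\tau<1/\|AV\|$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then $\{x_n\},\{u_n\},\{y_n\}$ converge strongly to the point $z$ in (2.3).

**Proof.** Again assume $t=1$, and choose $M$ self-adjoint. Give $H_1$ the equivalent inner product $[x,x']=\langle M^{-1}x,x'\rangle$, with norm $|\cdot|$. Since $[Vy,x]=\langle y,Ax\rangle$, the adjoint of $A$ is now $V$, and the squared norm of $A$ is $\|AV\|$.

By Proposition 2.1(iii), both split steps and their composition $T:x_n\mapsto y_n$ are averaged in the new norm. Since $I-J_\lambda^{B_2}$ and $I-U$ are $\frac12$-inverse strongly monotone, expanding squares as in [1] gives
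$$|Tx-z|^2\le|x-z|^2-\gamma(1-\gamma\|AV\|)\|(I-J_\lambda^{B_2})Ax\|^2-\tau(1-\tau\|AV\|)\|(I-U)Au\|^2,$$
where $u$ is the result of the first step. Thus $Fix(T)=\Omega$.

Put $R=I-T$ and $e_n=x_n-z$. For some $\varepsilon>0$,
$$2[Rx_n,e_n]\ge(1+2\varepsilon)|Rx_n|^2,\qquad[x_n-f(x_n),e_n]\ge\mu\|e_n\|^2-\langle\nu,e_n\rangle,$$
where the second inequality comes from Lemma 2.4. Square the identity $e_{n+1}=e_n-(1-\alpha_n)Rx_n-\alpha_n(x_n-f(x_n))$. By Young's inequality, there is a constant $C$ with
$$|e_{n+1}|^2\le|e_n|^2-\varepsilon(1-\alpha_n)|Rx_n|^2-2\mu\alpha_n\|e_n\|^2+2\alpha_n\langle\nu,e_n\rangle+C\alpha_n^2(1+\|e_n\|^2).$$
Since $\|e\|^2\ge(1-\delta)|e|^2$, for large $n$ we obtain
$$|e_{n+1}|^2\le\big(1-\mu(1-\delta)\alpha_n\big)|e_n|^2+\alpha_n\Big(2\langle\nu,e_n\rangle-\tfrac\mu2\|e_n\|^2-\varepsilon\beta_n|Rx_n|^2+C\alpha_n\Big).$$
Proposition 2.1(iv) and Lemmas 2.5 and 2.1 give $e_n\to0$. The other two limits follow by continuity. ∎

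**Theorem 3.3.** Fix $A$, $V$ and $\alpha\in(0,1)$, and let $B_1=0$ and $B_2=0$. In each case below there are $S,U,f$ of the stated form, with $0\in\Omega$ and $f$ an $\alpha$-contraction, and a point $x_0$ with the following property. For every $\tau>0$ and every $\alpha_n\to0$ with $\sum\alpha_n=\infty$, the sequence $\{x_n\}$ does not converge weakly to a point of $\Omega$.

(i) $\alpha>\kappa$, or $\alpha=\kappa$ and $A$ has finite rank. Here $S=I$, $U$ is the projection onto a hyperplane, and $f$ is affine.

(ii) $AV$ is not self-adjoint. Here $S=I$, $U$ is linear and firmly nonexpansive, and $f=0$.

(iii) $0<\kappa<1$. Here $S$ and $U$ are the projections onto a line and a hyperplane, and $f=0$.

**Proof.** (i) There is a unit vector $y$ with $a=A^*y\ne0$ whose quotient $c$ in (1.3) is at most $\alpha$. In the equality case this holds because, by (2.1), the infimum is taken over the compact unit sphere of the range of $A^*$. Put $v=Vy$ and $U=P_{y^\perp}$. Then $\Omega=a^\perp$ and $y_n=x_n-\tau\langle a,x_n\rangle v$.

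If $c<0$, take $f=0$ and $x_0=a$. Step $n$ multiplies $\langle a,x_n\rangle$ by $(1-\alpha_n)(1+\tau|\langle a,v\rangle|)$, so $\{x_n\}$ is unbounded.

If $0\le c\le\alpha$, let $h$ be the normalized projection of $a$ onto $v^\perp$, and let $h'=P_{a^\perp}h$. Then $\|h'\|=c$, so $f(x)=(1+\langle h',x\rangle)h$ is an $\alpha$-contraction. Since $h\perp v$,
$$\langle h,x_{n+1}\rangle=\langle h,x_n\rangle+\alpha_n\big(1-\langle h-h',x_n\rangle\big).$$
The vector $h-h'$ is a multiple of $a$. Weak convergence to a point of $\Omega$ would therefore force $\langle h,x_n\rangle\to\infty$, a contradiction.

(ii) Choose a plane $\Pi\subset H_2$ on which $W=P_\Pi AV|_\Pi$ is not symmetric. One of the two quarter turns $J$ of $\Pi$ satisfies $\operatorname{tr}(WJ)<0$. For small $s>0$, the operator $R=s(sI+J)/(1+s^2)$ satisfies $\operatorname{tr}(WR)<0$ and $\langle Ry,y\rangle=\|Ry\|^2$. Hence $U=I-RP_\Pi$ is firmly nonexpansive. The vectors $\xi_n=P_\Pi Ax_n$ obey
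$$\xi_{n+1}=(1-\alpha_n)(I-\tau WR)\xi_n .$$
Some eigenvalue $\omega$ of $WR$ has negative real part, so $|1-\tau\omega|>1$ for all $\tau>0$. The real and imaginary parts of a corresponding eigenvector lie in $W(\Pi)\subset P_\Pi A(H_1)$. Choose $x_0$ so that $\xi_0$ is a nonzero one of these two vectors. Then $\|\xi_n\|\to\infty$.

(iii) Choose a unit vector $y$ such that $a=A^*y$ and $v=Vy$ are nonzero and have different directions. Let $x_0$ be the unit vector along $a/\|a\|-v/\|v\|$, so that $\langle x_0,a\rangle\langle x_0,v\rangle<0$. Take $S=P_{\mathbb Rx_0}$ and $U=P_{y^\perp}$. Then
$$x_{n+1}=(1-\alpha_n)\big(1-\tau\langle x_0,a\rangle\langle x_0,v\rangle\big)x_n,$$
and $\|x_n\|\to\infty$. ∎

**Remark 3.1.** The mappings $S,U$ in Theorem 3.3 are resolvents, so these counterexamples can also be placed in the first line of (1.1). In particular, the threshold $\kappa$ is sharp in both cases of Theorem 3.1.

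**Remark 3.2.** In Theorems 3.1 and 3.2 the mismatch affects only which solution is selected. Let $\bar z=P_\Omega f(\bar z)$ be the limit in [1]. From $z=P_\Omega(f(z)-(M-I)\nu)$ we get
$$\|z-\bar z\|\le\frac{\delta\,\|f(z)-z\|}{(1-\alpha)(1-\delta)}.$$

**Remark 3.3.** If $Au_n$ is replaced by $Ax_n$ in (1.1), Steps 1 and 2 apply to $g=g_1+g_2$. For this variant, case (a) holds for every proximal $U$ when $\gamma+\tau<t/L$. For (1.1) itself, we have not determined the largest steps in (b), or whether (b) extends to $\alpha_n=1/(n+2)$. The case $\alpha=\kappa$ is also left open when the infimum in (1.3) is not attained.

We finish by showing that (1.2) cannot replace the hypotheses on $\alpha_n$ in Theorem 3.1. The device of turning an orbit into ever new coordinates is familiar from Hundal's example [19].

**Example 3.1.** Let $H_1=H_2$ be complex $\ell^2$, regarded as a real Hilbert space, with standard basis $\varepsilon_0,\varepsilon_1,\dots$. Fix $\theta\in(0,\pi/2)$ and $\gamma>0$. Put $\omega=e^{i\theta}$, $A=I$ and $V=\omega^{-1}I$, so that $\kappa=\cos\theta$ can be arbitrarily close to $1$. Let $B_1=0$, $S=U=I$ and $f=0$. We construct a subdifferential $B_2$ with $0\in\Omega$, and parameters satisfying (1.2), for which $\{x_n\}$ is unbounded.

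*The path.* Choose $m\ge2$ so large that, with $\psi=\pi/(2m)$ and $\sigma=\cos^2\psi$, we have $\varrho:=\sigma^m/\cos\theta>1$. For $r\ge0$, $0\le l<m$ and $k\ge1$, put
$$p_{rm+l}=\varrho^r\sigma^l\big(\cos(l\psi)\,\omega\varepsilon_r+\sin(l\psi)\,\varepsilon_{r+1}\big),\qquad a_k=\omega(p_{k-1}-p_k).$$
We claim that
$$\langle a_k,p_{k-1}\rangle\ge\langle a_k,p_k\rangle>0,\qquad\langle a_k,p_j\rangle\le\langle a_k,p_k\rangle\quad(j\ge k).\tag{3.6}$$
The first inequality holds because $\cos\theta>0$. For the others, put $h_i=\cos((i+1)\psi)-\sigma\cos(i\psi)$. Then $h_0>0$, while $h_i\le1-\cos\psi-\sin^2\psi\le0$ for $1\le i<m$.

Write $k=rm+l$ with $1\le l\le m$. The vector $a_k$ is supported on coordinates $r$ and $r+1$. For $k\le j<(r+1)m$, the number $\langle a_k,p_j\rangle$ is a positive multiple of $h_{j-k}$. For $j\ge(r+1)m$, the part of $p_j$ in these two coordinates is $c\,\omega\varepsilon_{r+1}$, where $c\ge0$ is largest at $j=(r+1)m$. Finally, $\langle a_k,\omega\varepsilon_{r+1}\rangle$ is a positive multiple of $h_{m-l}$. This proves (3.6).

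*The orbit.* Fix $\zeta\in(0,1)$ with $\zeta^m\varrho>1$. Divide the indices into consecutive blocks of large lengths $N_1,N_2,\dots$. In block $k$, let the last $\alpha_n$ be $b_k=N_k^{-1/2}$. Give the others a common value such that the product of $1-\alpha_n$ over the block is $\zeta$.

Start from $x_0=p_0$, and in block $k$ put
$$x_{n+1}=(1-\alpha_n)(x_n-\gamma Vw_k),\qquad w_k=s_ka_k,\qquad s_k=\frac{\zeta^{k-1}}{\gamma\sum_{i=0}^{N_k-1}\pi_i^{-1}}\le\frac1{\gamma N_k},$$
where $\pi_i$ is the product of the first $i$ factors $1-\alpha_n$ of the block. Since $Va_k=p_{k-1}-p_k$, block $k$ carries $\zeta^{k-1}p_{k-1}$ to $\zeta^kp_k$. In particular, $\{x_n\}$ is unbounded.

Each $x_n$ with $n$ in block $k$ has the form $\pi_i\zeta^{k-1}p$, where $p\in[p_{k-1},p_k]$ and $\zeta/(1-b_k)\le\pi_i\le1$. With $c_k=\zeta^k\langle a_k,p_k\rangle>0$, (3.6) therefore gives
$$\langle a_k,x_n\rangle\ge c_k(1+b_k)\ \text{ in block }k,\qquad\langle a_k,x_n\rangle\le c_k\ \text{ in all later blocks}.\tag{3.7}$$

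*The function.* Put $\xi_n=x_n-w_k$ for $n$ in block $k$. Since $\|w_k\|=O(N_k^{-1})$ for fixed $k$, we can choose $N_1,N_2,\dots$ successively so that:

- $\alpha_n\le2^{-k}$ in block $k$, and $\|w_k\|\le1$;
- $\|a_j\|\|w_k\|\le c_jb_j/4$ for all $j\le k$;
- $\|w_k\|\|\xi_n\|\le s_jc_jb_j/4$ whenever $n$ lies in a block $j<k$.

The sum of $\alpha_n$ over each block is at least $1-\zeta$, and $\alpha_n$ changes value at most twice per block. Hence (1.2) holds. Define
$$\varphi(x)=\max\Big\{0,\ \sup_{k\ge1}s_k\big(\langle a_k,x\rangle-c_k(1+b_k/2)\big)\Big\}.$$
This function is convex and $1$-Lipschitz, and it is minimized at $0$.

Let $n$ lie in block $k$, and evaluate the terms of the supremum at $\xi_n$. By (3.7) and the choice of the block lengths, term $k$ is at least $s_kc_kb_k/4$, the earlier terms are negative, and the later terms are at most $s_kc_kb_k/4$. Thus $w_k\in\partial\varphi(\xi_n)$. For $B_2=\lambda^{-1}\partial\varphi$, this means $(I-J_\lambda^{B_2})x_n=w_k$. The unbounded sequence $\{x_n\}$ is therefore generated by (1.1).
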